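# The Sharp Tracking Rate of the Dual Cost–Constraint Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holding a dynamical system at the moving solution of a constrained optimization problem usually requires a solver in the loop. The Dual Cost–Constraint projection (DCC) of Hu and Haddadin replaces the solver by a closed-form feedback of gain $K$, and their main theorem asserts a tracking error of order $1/K$. Here we determine the true rate. On a quadratic program satisfying the hypotheses of that theorem, the recommended barrier has error at least of order $K^{-1/2}$ for every penalty weight, and no convex barrier does better than order $(\ln K)/K$. We then prove that a barrier of width proportional to $1/K$ attains $(\ln K)/K$.

The upper bound holds for fully actuated plants and $C^3$, possibly nonconvex, costs and constraints that vary at bounded speed, from a neighborhood of the minimizer that is independent of $K$. It assumes the Mangasarian–Fromovitz, constant-rank and strong second-order conditions on a compact family of minimizers. Active constraints may be linearly dependent, multipliers may jump, and strict complementarity may fail. After a transient of length $O((\ln K)/K)$, the inequality constraints hold exactly and the input is bounded uniformly in $K$. If the gain may grow without bound, the error tends to zero exponentially. We also give conditions, including uniqueness of the stationary point, under which any bounded set of initial states is admissible, and a local version for chains of integrators.

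## 1 Introduction

Allocating thrust among actuators, forces among muscles or capital among assets leads to the same task: the state of a plant must follow the minimizer of a constrained problem whose data keep changing. A feedback given by an explicit formula is attractive because its computing time is fixed in advance. The question is how much accuracy such a formula can deliver at a given gain.

Existing methods obtain accuracy from additional information or additional structure. Prediction–correction flows reach zero error on convex problems, but they use time derivatives of the data [2–4]. Contracting flows have error inversely proportional to their gain on strongly convex problems, given a projection onto the feasible set or constraints of full rank [5]. Safe gradient flows and feedback-linearization flows treat nonconvex inequalities by solving a quadratic program at every instant [6,7]. Regularized primal–dual flows avoid that program, but they incur a bias, and their tracking theory follows a primal–dual curve that varies regularly in time [8,9].

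This last requirement fails in an ordinary situation. When the minimizer passes from one vertex of the feasible set to another, the active gradients become dependent for an instant and the multipliers jump. Such events persist under small perturbations of a one-parameter problem [10]. Path-following methods cross them by solving linear and quadratic programs [11].

Hu and Haddadin [1] proposed the Dual Cost–Constraint projection (DCC), which needs no time derivative, no multiplier state and no quadratic program. Their Theorem 1 concerns strongly convex costs, affine inequalities and a differentiable minimizer. It asserts local exponential convergence to a ball of radius proportional to $1/K$. The proof identifies the minimizer of a penalized problem with the true minimizer, on the grounds that the penalty can be made arbitrarily stiff. We show that stiffness and gain cannot be chosen independently, and that the asserted radius is unattainable by DCC.

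Here we replace that theorem by a sharp one for a larger class of costs and constraints. With the barrier recommended in [1], the worst-case error is at least of order $K^{-1/2}$. Matching the width of the barrier to the gain lowers it to $(\ln K)/K$, and no other barrier improves this order. The bound is uniform across changes of the active set, including those at which the multipliers jump, and the inequalities are satisfied exactly after the transient. To our knowledge, no earlier smooth, memoryless feedback was known to achieve a nearly first-order rate through such events without prediction or an embedded optimization.

We also address two statements left open in [1], on distant initial states and on chains of integrators.

## 2 Results

### 2.1 Problem class

As in [1], the plant is

$$\dot x=f_A(x)+B(x)u,\qquad x,u\in\mathbb R^{d_x},\tag{1}$$

with $f_A$ and $B$ continuous and $B(x)$ invertible. Its state should follow a local minimizer $\chi^*(t)$ of

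$$\min_\chi\ \sigma(\theta(t),\chi)\quad\text{subject to}\quad h(\theta(t),\chi)=0,\quad g(\theta(t),\chi)\le0 .\tag{2}$$

There are $d_c\ge1$ inequalities, and the output reference is absorbed into $h$. The signal $\theta$ is Lipschitz with $|\dot\theta|\le D$. Explicit time dependence on a horizon $[0,t_f]$ corresponds to $\theta(t)=\min\{t,t_f\}$.

We write $q=\nabla_x\sigma$, $H=\partial_xh$ and $G=\partial_xg$. The matrix $G_J$ consists of the rows of $G$ indexed by $J$. For multipliers $(\lambda,\zeta)$, the matrix $A$ is the $x$-Hessian of $\sigma+\lambda^\top g+\zeta^\top h$.

**Assumptions 1.** The functions $\sigma,h,g$ are $C^3$ in $(\theta,x)$. The curve $\chi^*$ is continuous, and $(\theta(t),\chi^*(t))$ stays in a compact set $\mathcal S$. Every $(\theta,\chi)\in\mathcal S$ is a Karush–Kuhn–Tucker (KKT) point whose active set $I$ satisfies the following conditions.

1. *Mangasarian–Fromovitz.* $H$ has full row rank, and $G_Id<0$ for some $d\in\ker H$.
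2. *Constant rank.* For each $J\subseteq I$, the rank of $[H;G_J]$ is constant near $(\theta,\chi)$.
3. *Strong second order.* For every multiplier pair, $d^\top Ad>0$ whenever $d\ne0$, $Hd=0$ and $\lambda_iG_id=0$ for all $i$.

These are the classical conditions under which a minimizer with nonunique multipliers depends on the parameter in a Lipschitz way [12]. For a strongly convex cost and constant $G$ and $H$, conditions 1–3 reduce to strict feasibility and full row rank of $H$.

### 2.2 Dynamical realization with a gain-matched barrier

For a width $\varepsilon>0$, put

$$\beta(s)=\ln(1+e^{s/\varepsilon}),\qquad \Psi=\tfrac12\beta^2,\qquad \rho=\sigma+\sum_i\Psi(g_i),\qquad L=\ln(1/\varepsilon).\tag{3}$$

Let $Q(\theta,x)$ be any symmetric positive definite matrix of class $C^1$. Define

$$\lambda_i=\Psi'(g_i),\quad w_i=\Psi''(g_i),\quad W=\operatorname{diag}(w_i),\quad r=q+G^\top\lambda,\quad R=Q+G^\top WG .$$

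With $H^\#=R^{-1}H^\top(HR^{-1}H^\top)^{-1}$ and $P=(\mathbf I-H^\#H)R^{-1}$, the controller is

$$u=B^{-1}(-f_A+K\eta),\qquad \eta=-H^\#h-Pr .\tag{4}$$

The closed loop is $\dot x=K\eta$.

For affine $g$ and $Q=\nabla_x^2\sigma$, this is the DCC of [1] with barrier parameters $p_1=p_2=1/\varepsilon$. The recommendation in [1] is instead to let $p_1\to\infty$, which gives a quadratic penalty. The choice $Q=\mathbf I$ uses first derivatives only.

**Theorem 1 (Tracking).** *Under Assumptions 1 there are positive constants $a_0,\varepsilon_0,\delta,C$, depending only on $\sigma,h,g,Q$ and $\mathcal S$, with the following property. Let $K>0$ and*

$$\varepsilon\le\varepsilon_0,\qquad D\le\delta K\varepsilon,\tag{5}$$

*and let $e_0:=|x(0)-\chi^*(0)|\le a_0$. Then the solution of (1), (4) exists for all $t\ge0$, and the following hold.*

*(a) For all $t\ge0$, $\ |x(t)-\chi^*(t)|\le C\sqrt{e_0+\varepsilon L}$.*

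*(b) For all $t\ge T:=CL/K$,*

$$|x(t)-\chi^*(t)|\le C\varepsilon L,\qquad g<0,\qquad |h|\le C\varepsilon,\qquad |\dot x|\le CK\varepsilon .\tag{6}$$

*(c) If initially $|h|\le\delta\varepsilon$ and $g_i\le-\varepsilon\ln(2d_c)$ for all $i$, then $g<0$ for all $t\ge0$.*

For $D>0$, take $\varepsilon=D/(\delta K)$. The error and the settling time are then $O((\ln K)/K)$, and the input after settling is bounded independently of $K$. The accumulated cost $\int_0^{t_f}\sigma\,dt$ differs from that of $\chi^*$ by $O((1+t_f)(\ln K)/K)$. For $D=0$, any accuracy is available at any gain.

**Corollary 1 (Vanishing error).** *Keep $K$ and $\varepsilon$ constant on $[0,T]$. Then continue them as positive, locally Lipschitz functions with $\varepsilon\le\varepsilon_0$ and $D+L|\dot\varepsilon|\le\delta K\varepsilon$. The bounds (6) hold for all $t\ge T$ with the current values of $K$ and $\varepsilon$.*

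For example, fix $\alpha>0$, keep $K\varepsilon=(D+\alpha)/\delta$, and let $\varepsilon$ decay like $e^{-\alpha t}$ after time $T$. The state then converges exponentially to the moving minimizer itself, with bounded input and with $g<0$ for $t\ge T$. The gain is unbounded in this case.

### 2.3 No barrier achieves a better rate

Consider, for $0\le t\le2$, the problem

$$\sigma=\tfrac12x_1^2+\tfrac12\big(x_2+t-(1-t)^3\big)^2,\qquad g_1=x_1,\qquad g_2=x_2+t .\tag{7}$$

Its minimizer $\chi^*(t)=(0,\,-t+\min\{(1-t)^3,0\})$ is $C^2$. The problem satisfies Assumptions 1 and the assumptions of [1]. An equality constraint can be added on a decoupled third coordinate.

We allow every closed loop of the form

$$\dot x_i=-M(g_i)\big(\partial_{x_i}\sigma+\xi(g_i)\big),\qquad 0<M\,(1+\xi')\le K .\tag{8}$$

Here $\xi$ is the derivative of a convex penalty. It is continuous, nondecreasing and piecewise $C^1$ on $\mathbb R$ or on $(-\infty,0)$. The preconditioner $M$ is piecewise continuous. At the finitely many break points it may take arbitrary, time-dependent positive values, so Filippov solutions of DCC are included.

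The inequality in (8) says that no closed-loop pole of a static problem of this form exceeds $K$ in magnitude. DCC with an arbitrary barrier is the case of equality. Both $\xi$ and $M$ may depend on $K$.

**Theorem 2 (Sharpness).** *There is an absolute constant $K_0$ such that the following holds for $K\ge K_0$. Let $x$ solve (7), (8) with $x_1(0)=x_2(0)$, for instance with $x(0)=\chi^*(0)$. Put $E=\max_{1/4\le t\le2}|x(t)-\chi^*(t)|$.*

*(a) For every $\xi$ and $M$, $\ E>(\ln K)/(4K)$.*

*(b) For the quadratic penalty $\xi(s)=p_2^2\max\{s,0\}$ with any $p_2$, $\ E>(24K)^{-1/2}$.*

*(c) For the logarithmic barrier $\xi(s)=\mu/|s|$ with any $\mu>0$, $\ E>(320K)^{-1/2}$.*

Thus the radius of order $1/K$ asserted in [1] fails for every barrier, and the order in Theorem 1 is optimal for DCC.

### 2.4 Distant initial states

It is suggested in [1], conditionally on an unproved proposition, that every initial state is admissible. A constrained local maximizer can be an equilibrium of DCC, so this is false in general (Remark 1). We prove a version in which other stationary points are absent. Let $\Theta$ be the projection of $\mathcal S$ onto the parameter space, and let $g^+$ be the positive part of $g$.

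**Theorem 3 (Bounded sets of initial states).** *In addition to Assumptions 1, suppose that on $\Theta\times\mathbb R^{d_x}$:*

1. *$|h|+|g^+|\to\infty$ as $|x|\to\infty$, uniformly in $\theta$.*
2. *$H$ has full row rank and $GH^\top(HH^\top)^{-1}$ is bounded.*
3. *At every point with $h=0$, some $d\in\ker H$ satisfies $G_id<0$ for all $i$ with $g_i\ge0$.*
4. *For each $\theta$, problem (2) has only one KKT point.*

*Then, for every bounded set of initial states, there are $\varepsilon_0,\delta,C>0$ such that (5) implies (6) for all $t\ge C/(K\varepsilon)$.*

Conditions 1–4 hold when the cost is strongly convex and the constraints are affine, with $H$ of full row rank and a bounded, strictly feasible constraint set.

### 2.5 Chains of integrators

Now let the plant be $x^{(n)}=f_A+Bu$ with $n\ge2$, where $f_A$ and the invertible matrix $B$ depend on $(x,\dots,x^{(n-1)})$. The cascade proposed without proof in [1, Outlook II], with inner poles $-K$ and $-\omega K$, gives the closed loop

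$$F\Big(\frac1K\frac{d}{dt}\Big)x=\eta,\qquad F(s)=(1+s)(1+s/\omega)^{n-1}-1 .\tag{9}$$

Let $\bar x(t)$ be the minimizer of $\rho$ on $\{h=0\}$ near $\chi^*(t)$, constructed in Lemma 5.

**Theorem 4 (Higher relative degree).** *Under Assumptions 1, for every sufficiently large $\omega$ there are $\varepsilon_0,\delta,c,C>0$ such that the following holds. If (5) is satisfied and*

$$|x(0)-\bar x(0)|+\sum_{j=1}^{n-1}K^{-j}|x^{(j)}(0)|\le c\,\varepsilon,$$

*then the solution of (9) satisfies (6) for all $t\ge0$.*

## 3 Discussion

The rates have a simple interpretation. A barrier stores each multiplier in the value of the corresponding constraint, and a finite gain shifts that value by a lag of order $D/K$. A quadratic penalty turns the lag into an additive multiplier error of order $p_2^2D/K$, so the state can cling to a constraint that it should have left. Balancing this effect against the bias $p_2^{-2}$ gives $K^{-1/2}$.

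The barrier (3) is essentially exponential on the feasible side, so the same lag changes each multiplier only by a bounded factor. Representing all multipliers between $\varepsilon$ and $1$ then requires a layer of thickness $\varepsilon\ln(1/\varepsilon)$. Storing the multipliers in integrators does not by itself avoid the loss: the standard primal–dual flow has error at least of order $K^{-1/2}$ at a multiplier jump (Remark 2).

Our hypotheses and those of [1] are not nested. We drop convexity of the cost, affinity of the inequalities and differentiability of the minimizer. We add smoothness, compactness and conditions 1–3 of Assumptions 1. Some second-order condition is indispensable for exponential convergence (Remark 1).

Several limitations remain. Theorem 2 concerns the class (8) and says nothing about controllers with memory, prediction or an embedded solver. The initial set in Theorem 4 shrinks with $\varepsilon$, so that theorem is only a local form of the statement proposed in [1], with a logarithmic factor. The constants depend on the conditioning of the problem. As in [1], the cost does not penalize the input.

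## 4 Methods

The proof of Theorem 1 has three parts.

1. We show that the equilibrium $\bar x$ lies within $O(\varepsilon L)$ of $\chi^*$ and moves at a speed bounded independently of $\varepsilon$.
2. We show that the closed loop is uniformly stable in a tube of radius proportional to $\varepsilon$ around $\bar x$.
3. We show that every trajectory from a fixed neighborhood enters this tube, by comparing it with a trajectory that is already inside.

Several ingredients are borrowed. Exponential penalty paths were studied by Cominetti and San Martín [13], and Newton flows along parametric approximations by Alvarez and Pérez [14]. Bounding a third derivative by a second is Bach's variant of self-concordance [15]. Lemmata 2 and 3 adapt the polytope and sign arguments of Todd [16] and Stewart [17] to nonlinear constraints of constant rank. A related weight-independent sensitivity bound for quadratic programs with logarithmic barriers appears in [18]. Lemma 7 is the standard argument for slowly varying systems [19]. Merit functions that add a squared residual to the objective are used with normal maps in [20].

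Complete proofs follow.

# Supplementary Information

## S1 Notation and barrier function

Norms are Euclidean or spectral. The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $\varepsilon$, $K$, $\delta$ or time.

Around each point of $\mathcal S$ we choose a small neighborhood, called a *chart*. In a chart, $I$ denotes the active set at its center, $H$ has full row rank, and $g_i<-c$ for $i\notin I$. The charts are taken small enough for Lemmata 2 and 3, and finitely many of them cover $\mathcal S$.

For small $a>0$, every set $\{\theta\}\times\{x:|x-\chi|\le a\}$ with $(\theta,\chi)\in\mathcal S$ lies in one chart. Its points are called *near*. We fix $a$ first, then $\delta$, and finally $a_0$ and $\varepsilon_0\le\delta$, each sufficiently small.

**Lemma 1 (Barrier).** *Write $\beta=\beta(s)$, $\ell=1-e^{-\beta}$, $\lambda=\Psi'(s)$ and $w=\Psi''(s)$. Then*

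$$\varepsilon\lambda=\beta\ell,\qquad \ell^2\le\varepsilon^2w\le2\ell^2,\qquad |\Psi'''(s)|\le 4w/\varepsilon,\tag{S1}$$

$$\frac{\beta^2}{1+\beta}\le\varepsilon\lambda\le\beta^2\le e^{2s/\varepsilon},\qquad \frac{\varepsilon w}{2}\le\lambda\le\varepsilon w(1+\beta).\tag{S2}$$

*For $s^\circ\le0$ and $s=s^\circ+\Delta$, the remainder $\mathcal B=\Psi(s)-\Psi(s^\circ)-\lambda^\circ\Delta$ satisfies*

$$\frac{c\,\lambda^\circ\Delta^2}{\varepsilon+|\Delta|}\le\mathcal B\le(\lambda-\lambda^\circ)\Delta,\qquad |\lambda-\lambda^\circ-w^\circ\Delta|\le\frac{4\mathcal B}{\varepsilon}.\tag{S3}$$

*Proof.* We have $\varepsilon\beta'=\ell$ and $\varepsilon\ell'=\ell(1-\ell)$. Hence

$$\varepsilon^2w=\ell^2+\beta\ell(1-\ell),\qquad \varepsilon^3\Psi'''=3\ell^2(1-\ell)+\beta\ell(1-\ell)(1-2\ell).$$

Together with $\beta(1-\ell)\le\ell\le\beta\le e^{s/\varepsilon}$, this gives (S1) and (S2).

Next, $\mathcal B=\int_0^{|\Delta|}(|\Delta|-z)\Psi''(s^\circ\pm z)\,dz$, with the sign of $\Delta$. For $z\le\varepsilon$, (S1) and (S2) give $\Psi''(s^\circ\pm z)\ge e^{-4}w^\circ\ge c\lambda^\circ/\varepsilon$. This proves the lower bound in (S3). The upper bound is convexity. Finally, $\lambda-\lambda^\circ-w^\circ\Delta$ is the same integral with $\Psi'''$ in place of $\Psi''$. ∎

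We use the following consequences freely.

- $s^+\le\varepsilon\beta\le s^++\varepsilon$, and $s<0$ if and only if $\beta<\ln2$.
- If $\lambda\le C$ and $\varepsilon$ is small, then $s<0$, $w\le C/\varepsilon$ and $\lambda\le2\varepsilon w$.
- When $s$ changes by $O(\varepsilon)$, $w$ changes by a bounded factor. For any two arguments, $|w-w^\circ|\le4|\lambda-\lambda^\circ|/\varepsilon$.
- In a chart, $\lambda_i$ and $w_i$ are $O(e^{-c/\varepsilon})$ for $i\notin I$.

We put $b=(\sum_i\beta(g_i)^2)^{1/2}$, so that $\rho=\sigma+b^2/2$. We also put $\hat\ell=\max_i\ell(g_i)$, which satisfies $\hat\ell\le\min\{1,b\}$.

The direction $\eta$ minimizes $r^\top d+\frac12d^\top Rd$ subject to $Hd=-h$. If the columns of $Z$ form an orthonormal basis of $\ker H$, then $P=Z(Z^\top RZ)^{-1}Z^\top$. In particular, $P$ is symmetric positive semidefinite and $HP=0$.

## S2 Estimates independent of the barrier width

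**Lemma 2 (Weighted systems).** *At a near point, let $M$ be symmetric with $|M|\le C$ and $M+G^\top WG\succeq c\mathbf I$ on $\ker H$. If*

$$(M+G^\top WG)d+H^\top\mu=v+G^\top Wy,\qquad Hd=k,$$

*then $|d|\le C(|v|+|y|+|k|)$.*

*Proof.* Let $\mathcal R$ be the row space of $[H;G_I]$. Let $d_0\in\mathcal R$ minimize $\sum_{i\in I}w_i(G_id-y_i)^2$ subject to $Hd=k$, and put $z_i=G_id_0-y_i$. Then

$$\sum_{i\in I}w_iz_iG_id'=0\qquad\text{for all }d'\in\ker H.\tag{S4}$$

The point $d_0$ lies in the polyhedron

$$\{d'\in\mathcal R:\ Hd'=k,\ \ G_id'-y_i\in\mathbb R_{\ge0}\,z_i\ \text{ for all }i\in I\}.$$

A recession direction $d'$ satisfies $Hd'=0$ and $G_id'=\alpha_iz_i$ with $\alpha_i\ge0$. By (S4), $G_Id'=0$, so $d'=0$. Hence $d_0$ is a convex combination of vertices.

Each vertex solves $Hd'=k$ and $G_Jd'=y_J$, where the rows of $[H;G_J]$ form a basis of $\mathcal R$. By constant rank, these rows are also independent at the center of the chart. Their least singular value is therefore bounded below on a small chart, and $|d_0|\le C(|y|+|k|)$.

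Multiplying the given equation by $d-d_0\in\ker H$ yields

$$c|d-d_0|^2\le(d-d_0)^\top\big(v-Md_0-G^\top W(Gd_0-y)\big).$$

In the last term, the indices in $I$ contribute zero by (S4), and the other indices have bounded weights. The claim follows. ∎

Taking $M=Q$, and $y_i=\lambda_i/w_i$ for the last estimate, we obtain

$$|P|+|H^\#|\le C,\qquad |PG^\top\lambda|\le C\varepsilon(1+b).\tag{S5}$$

From now on, $x$ and $x^\circ$ are near points for the same $(\theta,\chi)$. The symbol $\Delta$ denotes the value at $x$ minus the value at $x^\circ$. Unmarked quantities are evaluated at $x$.

**Lemma 3 (No cancellation).** *There is a constant $C_0$ with the following property. Let $\nu$ be supported on $I$. Suppose either that $\nu\ge0$, or that $\nu_i\Delta g_i>C_0|\nu_i||\Delta h|$ whenever $\nu_i\ne0$. Then*

$$|\nu|+|\mu|\le C|G^\top\nu+H^\top\mu|\qquad\text{for all }\mu .$$

*Proof.* Consider the closed cone of pairs $(\nu',\mu')$ with $\nu'_i\in\mathbb R_{\ge0}\nu_i$ for all $i$. There are finitely many such cones. If $G^\top\nu'+H^\top\mu'$, evaluated at the center of the chart, has no nontrivial zero in the cone, then the inequality holds there by compactness and persists on a small chart. For $\nu\ge0$, the Mangasarian–Fromovitz condition excludes such a zero.

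In the second case, suppose that a nontrivial zero exists, and choose one with $\nu'$ of minimal support. This support is nonempty because $H$ has full rank. Write it as $J\cup\{j\}$ with $j\notin J$. The rows of $[H;G_J]$ are independent at the center. Otherwise, adding a suitable multiple of a dependence would shrink the support while preserving the signs and the entry $\nu'_j$.

By constant rank, near the center

$$G_j=\sum_{i\in J}\alpha_iG_i+\alpha_0^\top H$$

with continuous coefficients. At the center $\alpha_i=-\nu_i'/\nu_j'$, so $\alpha_i\nu_i\nu_j<0$ nearby.

Complete $(\theta,h,g_J)$ to a local coordinate system with convex range on which these signs hold. We take the chart inside the domain of this system, for each of the finitely many cones. Join $x^\circ$ to $x$ by the path that is straight in these coordinates. Integration along it gives

$$\Delta g_j=\sum_{i\in J}\hat\alpha_i\Delta g_i+\hat\alpha_0^\top\Delta h,$$

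where hats denote averages. Each $\Delta g_i$ has the sign of $\nu_i$, so $\nu_j\Delta g_j\le|\nu_j|\,|\Delta h|\sup|\alpha_0|$. This contradicts the hypothesis once $C_0\ge\sup|\alpha_0|$. ∎

By Lemma 3, the set $\mathcal K$ of KKT tuples $(\theta,\chi,\lambda,\zeta)$ over $\mathcal S$ is compact. A form that is positive definite on the kernel of a positive semidefinite form becomes positive definite after adding a large multiple of the latter. Condition 3 and compactness therefore give $m,\gamma>0$ such that

$$A+m\Big(H^\top H+\sum_i\lambda_iG_i^\top G_i\Big)\succeq2\gamma\mathbf I\tag{S6}$$

on a bounded neighborhood $\mathcal K'$ of $\mathcal K$.

For a tuple in $\mathcal K$, consider the function

$$\sigma+\lambda^\top g+\zeta^\top h+\tfrac m2\Big(|h|^2+\sum_i\lambda_ig_i^2\Big).$$

At $\chi$ it has value $\sigma(\theta,\chi)$, zero gradient, and the Hessian in (S6). For small $a$, we also have $\lambda_i(g_i+mg_i^2/2)\le2\lambda_ig_i^+$ at near points. Hence every near point satisfies

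$$\tfrac\gamma2|x-\chi|^2\le\sigma(\theta,x)-\sigma(\theta,\chi)+C(|h|+|g^+|).\tag{S7}$$

At a near point, let $\pi$ be the orthogonal projector onto $\ker H$, and define

$$\zeta=-(HH^\top)^{-1}Hr,\qquad \varphi=\pi r=r+H^\top\zeta .$$

We call $x^\circ$ *regular* if $(\theta,x^\circ,\lambda^\circ,\zeta^\circ)\in\mathcal K'$, where $\lambda_i^\circ=\Psi'(g_i^\circ)$. In that case $g^\circ<0$.

Put $e=\Delta x$ and $\mathcal L^\circ=\sigma+\lambda^{\circ\top}g+\zeta^{\circ\top}h$. Let $\mathcal B_i$ be the remainder in (S3) for the pair $(g_i,g_i^\circ)$. Define

$$N^2=|\Delta\varphi|^2+\frac{|\Delta h|^2}{\varepsilon^2},\qquad \mathcal D=\big[\mathcal L^\circ(x)-\mathcal L^\circ(x^\circ)-\nabla\mathcal L^\circ(x^\circ)^\top e\big]+\sum_i\mathcal B_i .$$

**Lemma 4 (Error bound).** *If $x^\circ$ is regular and $|\Delta h|\le\varepsilon$, then*

$$\mathcal E:=|e|+|\Delta\lambda|+|\Delta\zeta|\le CN,\qquad -C\varepsilon^2N^2\le\mathcal D\le CN^2 .$$

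*Proof.* By definition,

$$\Delta\varphi=\nabla\mathcal L^\circ(x)-\nabla\mathcal L^\circ(x^\circ)+G^\top\Delta\lambda+H^\top\Delta\zeta .\tag{S8}$$

For $i\notin I$, we have $|\Delta\lambda_i|\le C|e|$. If $|\Delta g_i|\le C_0|\Delta h|$, then $|\Delta\lambda_i|\le Cw_i^\circ|\Delta g_i|\le C|\Delta h|/\varepsilon$. Since $\Psi'$ is strictly increasing, the remaining entries of $\Delta\lambda$ form a vector $\nu$ to which Lemma 3 applies. Thus (S8) gives $\mathcal E\le C(N+|e|)$.

For small $a$ and $\varepsilon$, (S3) gives $\mathcal B_i\ge m\lambda_i^\circ(\Delta g_i)^2$. Applying (S6) at $x^\circ$, we get

$$e^\top A^\circ e+\sum_i\mathcal B_i\ge2\gamma|e|^2-m|\Delta h|^2-C|e|^3.\tag{S9}$$

Multiplying (S8) by $e$ gives

$$e^\top\Delta\varphi=e^\top A^\circ e+\Delta\lambda^\top\Delta g+\Delta\zeta^\top\Delta h+O(|e|^2\mathcal E).$$

Now use $\Delta\lambda^\top\Delta g\ge\sum_i\mathcal B_i$, the bound $\mathcal E\le C(N+|e|)$, and $|e|\le2a$. For small $a$, (S9) yields $\gamma|e|^2\le CN(N+|e|)$. Hence $\mathcal E\le CN$.

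Finally, $\mathcal D=\frac12e^\top A^\circ e+\sum_i\mathcal B_i+O(|e|^3)$. The lower bound follows from (S9) and $\mathcal B_i\ge0$. The upper bound follows from $\sum_i\mathcal B_i\le C\mathcal E^2$. ∎

## S3 Equilibrium placement

**Lemma 5 (Equilibrium).** *For each $(\theta,\chi)\in\mathcal S$ and $\varepsilon\le\varepsilon_0$, exactly one near point $\bar x$ satisfies $h=0$ and $\varphi=0$. The distance from $(\theta,\bar x,\bar\lambda,\bar\zeta)$ to $\mathcal K$ tends to zero uniformly as $\varepsilon\to0$. Along $\chi^*$, and for locally Lipschitz $\varepsilon(t)$,*

$$|\bar x-\chi^*|\le C\varepsilon L,\qquad |\dot{\bar x}|\le C(|\dot\theta|+L|\dot\varepsilon|).$$

*Proof.* The Mangasarian–Fromovitz direction and the implicit function theorem give a point $\hat x$ with $h=0$, $g\le-\varepsilon L$ and $|\hat x-\chi|\le C\varepsilon L$. By (S2), $\rho(\hat x)\le\sigma(\theta,\chi)+C\varepsilon L$.

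Let $\bar x$ minimize $\rho$ over the near points with $h=0$. There $b\le C$, so $|g^+|\le C\varepsilon$, and (S7) gives $|\bar x-\chi|^2\le C\varepsilon L$. Thus $\bar x$ is interior to the ball, and $\varphi=0$. Lemma 3 bounds $\bar\lambda$ and $\bar\zeta$. By (S2), every limit of such tuples as $\varepsilon\to0$ satisfies complementarity and so lies in $\mathcal K$. Hence $\bar x$ is regular, and Lemma 4 with $N=0$ gives uniqueness.

Since $\bar w_i\ge\bar\lambda_i/(2\varepsilon)\ge m\bar\lambda_i$, (S6) implies

$$\bar A+\bar G^\top\bar W\bar G\succeq2\gamma\mathbf I\quad\text{on }\ker\bar H.\tag{S10}$$

The implicit function theorem therefore applies to the equations $r+H^\top\zeta=0$ and $h=0$. By uniqueness and the continuity of $\chi^*$, the implicit function coincides locally with $\bar x$. Omitting bars on the coefficients, its differential satisfies

$$(A+G^\top WG)\,\mathrm d\bar x+H^\top\mathrm d\bar\zeta=O(|\mathrm d\theta|)-G^\top Wg_\theta\,\mathrm d\theta-G^\top\partial_\varepsilon\lambda\,\mathrm d\varepsilon,\qquad H\,\mathrm d\bar x=-h_\theta\,\mathrm d\theta .$$

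At fixed $g_i<0$,

$$\partial_\varepsilon\lambda_i=-\frac{\lambda_i+g_iw_i}{\varepsilon},\qquad \varepsilon|\partial_\varepsilon w_i|\le\Big(2+\frac{4|g_i|}{\varepsilon}\Big)w_i .$$

If $|g_i|\le2\varepsilon L$, then $|g_i|w_i/\varepsilon\le2Lw_i$. Otherwise $w_i\le2e^{g_i/\varepsilon}$, and so $|g_i|w_i/\varepsilon\le1$. In both cases,

$$|\partial_\varepsilon\lambda_i|+\varepsilon|\partial_\varepsilon w_i|\le CL(1+w_i).\tag{S11}$$

Lemma 2 now gives $|\mathrm d\bar x|\le C(|\mathrm d\theta|+L|\mathrm d\varepsilon|)$. Since $\bar x\to\chi$ as $\varepsilon\to0$, integration in $\varepsilon$ gives $|\bar x-\chi|\le C\varepsilon L$. ∎

**Lemma 6 (Linearization).** *The matrix $\Gamma=\mathbf I+\bar P(\bar A-\bar Q)$ is bounded, and its spectrum lies in a fixed interval $[\gamma_1,\gamma_2]\subset(0,\infty)$. It satisfies $|\dot\Gamma|\le C(|\dot\theta|+L|\dot\varepsilon|)/\varepsilon$. At $x=\bar x+e$ with $|e|\le\varepsilon$,*

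$$g<0,\qquad |\lambda-\bar\lambda|\le C|e|/\varepsilon,\qquad |\eta+\Gamma e|\le C|e|^2/\varepsilon .$$

*Proof.* Boundedness follows from (S5). The matrix $\Gamma-\mathbf I$ maps into $\ker\bar H$. On that subspace, $\Gamma$ is represented by

$$(Z^\top\bar RZ)^{-1}Z^\top(\bar A+\bar G^\top\bar W\bar G)Z .$$

The two quadratic forms here are uniformly positive definite, the second by (S10), and their difference is bounded. Their ratio therefore lies in a fixed positive interval. All other eigenvalues of $\Gamma$ equal $1$.

For $|e|\le\varepsilon$, we have $w_i\le C\bar w_i\le C/\varepsilon$. This gives the bound on $\lambda-\bar\lambda$, and hence $g<0$.

At such a point, fix a unit vector $v$ and put $p=Pv$. Then $Rp+H^\top\mu=v$ and $Hp=0$, with $|p|\le C$ and $|\mu|\le C/\varepsilon$. Differentiation gives $H\,\mathrm dp=-\mathrm dH\,p$ and

$$R\,\mathrm dp+H^\top\mathrm d\mu=-(\mathrm dQ+\mathrm dG^\top WG)p-\mathrm dH^\top\mu-G^\top W\,\mathrm dG\,p-G^\top\mathrm dW\,Gp .$$

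Let $\vartheta=(|\mathrm d\theta|+|\mathrm dx|+L|\mathrm d\varepsilon|)/\varepsilon$. By (S1) and (S11), $|\mathrm dw_i|\le C\vartheta(1+w_i)$. The right side thus has the form $O(\vartheta)+G^\top W\,O(\vartheta)$, and Lemma 2 gives $|\mathrm dP|\le C\vartheta$.

We also have $|\mathrm d\lambda|\le C\vartheta$, and $\bar A-\bar Q$ is a $C^1$ function of $(\theta,\bar x,\bar\lambda)$. With Lemma 5, this proves the bound on $\dot\Gamma$. It also proves $|P-\bar P|\le C|e|/\varepsilon$.

Finally, Taylor expansion and (S1) give

$$q+G^\top\bar\lambda+H^\top\bar\zeta=\bar Ae+O(|e|^2),\qquad \lambda-\bar\lambda=W\big(Ge+O(|e|^2/\varepsilon)\big).$$

Substituting into $R\eta+H^\top\mu=-r$ and $H\eta=-h$, we obtain $H(\eta+e)=O(|e|^2)$ and

$$R(\eta+e)+H^\top(\mu-\bar\zeta)=(\bar Q-\bar A)e+O(|e|^2)+G^\top W\,O(|e|^2/\varepsilon).$$

By Lemma 2, $\eta+e=P(\bar Q-\bar A)e+O(|e|^2/\varepsilon)$. Replacing $P$ by $\bar P$ completes the proof. ∎

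## S4 Exponential convergence

We use the fast time $\tau=\int_0^tK\,dt$. In this section and the next, primes and higher derivatives refer to $\tau$. Condition (5), or its version in Corollary 1, implies

$$|\theta'|+L|\varepsilon'|\le\delta\varepsilon .\tag{S12}$$

**Lemma 7 (Invariant tube).** *Let $F$ be a real polynomial of degree $n\ge1$ with $F(0)=0$, such that $F+\alpha$ is Hurwitz for all $\alpha\in[\gamma_1,\gamma_2]$. Let $F(d/d\tau)x=\eta$, and put $z=(x-\bar x,x',\dots,x^{(n-1)})/\varepsilon$. There is $c_1>0$ such that, for small $\delta$, the conditions (S12) and $|z(\tau_0)|\le c_1$ imply*

$$|z(\tau)|\le Ce^{-c(\tau-\tau_0)}|z(\tau_0)|+C\delta\le1\qquad(\tau\ge\tau_0).$$

*In particular, (6) holds from $\tau_0$ on.*

*Proof.* While $|z|\le1$, Lemmata 5 and 6 give $z'=\mathcal A(\Gamma)z+O(\delta+|z|^2)$. Here $\mathcal A(\Gamma)$ is the block companion matrix whose eigenvalues are the roots of $\det(F(s)\mathbf I+\Gamma)$, so it is Hurwitz.

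The matrices that satisfy the norm and spectral bounds of Lemma 6 form a compact set. The solution $X$ of $\mathcal A^\top X+X\mathcal A=-\mathbf I$ is smooth in $\Gamma$ near this set. Hence $c\mathbf I\preceq X\preceq C\mathbf I$ and $|X'|\le C\delta$. It follows that

$$(z^\top Xz)'\le-|z|^2+C\delta|z|+C|z|^3 .$$

For small $|z|$, the right side is at most $-\frac12|z|^2+C\delta^2$. Comparison gives the stated bound when $c_1$ and $\delta$ are small. Lemmata 5 and 6 then give (6). ∎

**Lemma 8 (Descent).** *Let $(\theta,x)$ range over a compact set on which $H$ has full row rank. Suppose that $d_0\in\ker H$, $|d_0|\le C$, and $G_id_0\le-1$ whenever $g_i\ge-c$. Then there is a constant $\kappa>0$ such that*

$$r^\top\eta\le\kappa\varepsilon(1+b)\,q^\top d_0-cb^2+C\big(\varepsilon^2+|h|+\hat\ell^2|h|^2/\varepsilon^2\big).$$

*The same holds when $q$ is replaced by $0$ here and in the definitions of $r$ and $\eta$.*

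*Proof.* Put $s=\kappa\varepsilon(1+b)$ and $d_h=-H^\top(HH^\top)^{-1}h$. Comparing $\eta$ with $sd_0+d_h$ in its minimization property gives

$$r^\top\eta\le r^\top(sd_0+d_h)+C(1+\hat\ell^2/\varepsilon^2)(s^2+|h|^2).$$

By (S2), $\varepsilon\sum_i\lambda_i\ge b^2/(1+b)$. Therefore

$$s\lambda^\top Gd_0\le-\kappa b^2+Cse^{-c/\varepsilon}.$$

Since $\hat\ell(1+b)\le2b$, the terms containing $s^2$ are at most $C\kappa^2(\varepsilon^2+b^2)$. By (S1),

$$\lambda^\top Gd_h\le Cb\hat\ell|h|/\varepsilon\le\tfrac\kappa4b^2+C\hat\ell^2|h|^2/(\kappa\varepsilon^2).$$

Finally, $q^\top d_h+C|h|^2\le C|h|$. Fixing a small $\kappa$ proves the claim. ∎

### Proof of Theorem 1

**Step 1: the state stays near and the multipliers become bounded.** While $x$ is near $\chi^*$, we have $h'=-h+O(\delta\varepsilon)$, so

$$|h|\le|h(0)|e^{-\tau}+C\delta\varepsilon .\tag{S13}$$

In each chart, a direction $d_0$ for Lemma 8 is obtained by projecting and rescaling the Mangasarian–Fromovitz direction. Write $\eta=\eta_0-Pq$, where $\eta_0$ is the direction obtained with $q=0$. Then

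$$(b^2/2)'=\lambda^\top G\eta_0-q^\top PG^\top\lambda+\lambda^\top g_\theta\theta'.$$

The last term is $O(\delta b^2)$ by (S2). Lemma 8 and (S5) give

$$(b^2)'\le-cb^2+C\big(\varepsilon+|h|+\hat\ell^2|h|^2/\varepsilon^2\big).\tag{S14}$$

Initially, $\varepsilon b+|h|\le C(e_0+\varepsilon)$. Since $\hat\ell\le1$, (S13) and (S14) imply

$$\varepsilon b+|h|\le Ce_0e^{-c\tau}+C\varepsilon .$$

By (S5) and $P\succeq0$, the derivative of the cost along the trajectory satisfies

$$\sigma'\le-q^\top PG^\top\lambda-q^\top H^\#h+C\delta\varepsilon\le Ce_0e^{-c\tau}+C\varepsilon .$$

Lemma 5 gives $|\chi^*(\tau)-\chi^*(0)|\le C\varepsilon(L+\tau)$. Inserting these estimates and $|g^+|\le\varepsilon b$ into (S7), we find

$$|x-\chi^*|^2\le C\big(e_0+\varepsilon(L+\tau)\big).\tag{S15}$$

Thus, for any fixed $C_1$, the state stays near on $[0,C_1L]$ once $a_0$ and $\varepsilon_0$ are small. We work on this interval and fix $C_1$ in Step 3.

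For $\tau\ge2L$, (S13) gives $|h|\le C\delta\varepsilon$. Using $\hat\ell\le b$ in (S14), we then obtain

$$(b^2)'\le-cb^2+C\varepsilon .\tag{S16}$$

Since $b\le C/\varepsilon$, there is a time $\tau_1=O(L)$ after which $b^2\le C\varepsilon$. By (S2), $|\lambda|\le C$ and $|W|\le C/\varepsilon$ from then on.

**Step 2: comparison with a trajectory in the tube.** Let $x^\circ$ be the closed-loop solution with $x^\circ(0)=\bar x(0)$. Lemma 7 with $F(s)=s$ and Lemma 6 give

$$|x^\circ-\bar x|+|\eta^\circ|+|h^\circ|+|(g^\circ)'|\le C\delta\varepsilon,\qquad |\lambda^\circ-\bar\lambda|+|(\lambda^\circ)'|+|(\zeta^\circ)'|\le C\delta .$$

Hence $x^\circ$ is regular, and Lemma 4 applies for $\tau\ge\tau_1$. In particular, $|\Delta W|+|\Delta R|\le CN/\varepsilon$.

Both trajectories satisfy $R\eta+H^\top\mu=-\varphi$ and $H\eta=-h$, with $\mu=-(HH^\top)^{-1}HR\eta$. Thus $|\mu^\circ|\le C\delta$. Subtracting the two systems gives

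$$R\Delta\eta+H^\top\Delta\mu=-\Delta\varphi+O(\delta N),\qquad H\Delta\eta=O(\varepsilon N).$$

By Lemma 2 and $\varepsilon\le\delta$,

$$\Delta\eta=-P\Delta\varphi+O(\delta N).\tag{S17}$$

Write $\varphi=\Phi(\theta,x,\lambda)$, where $\Phi=\pi(q+G^\top\lambda)$ is $C^2$ and independent of $\varepsilon$. Since $\lambda'=W(G\eta+g_\theta\theta')$ and $\pi R\eta=-\varphi$,

$$\varphi'=-\varphi+(\Phi_x-\pi Q)\eta+(\Phi_\theta+\pi G^\top Wg_\theta)\theta' .$$

Taking differences, we get

$$(\Delta\varphi)'=-\Delta\varphi+O(|\Delta\eta|+\delta N),\qquad (\Delta h)'=-\Delta h+O(\delta\varepsilon N).$$

By (S17), $P^2\preceq CP$ and Young's inequality, there is a constant $C_2$ with

$$(N^2/2)'\le-\tfrac12N^2+C_2\,\Delta\varphi^\top P\Delta\varphi+C\delta N^2.\tag{S18}$$

We cancel the middle term with $\mathcal D$. The bracket in $\mathcal D$ equals $\int_0^1(1-s)\,e^\top\nabla^2\mathcal L^\circ(x^\circ+se)\,e\,ds$. Its variation at fixed $e$ is $O(\delta|e|^2)$, so its derivative is

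$$\big(\nabla\mathcal L^\circ(x)-\nabla\mathcal L^\circ(x^\circ)\big)^\top\Delta\eta+O(\delta|e|^2).$$

For the barrier remainders,

$$\mathcal B_i'=\Delta\lambda_i\,(\Delta g_i)'+(\Delta\lambda_i-w_i^\circ\Delta g_i)\,(g_i^\circ)',\qquad (\Delta g)'=G\Delta\eta+O(\delta\varepsilon|e|).$$

By (S3), the second term of $\mathcal B_i'$ is $O(\delta\mathcal B_i)=O(\delta N^2)$. Using (S8), (S17) and $HP=0$, we conclude that

$$\mathcal D'=(\Delta\varphi-H^\top\Delta\zeta)^\top\Delta\eta+O(\delta N^2)=-\Delta\varphi^\top P\Delta\varphi+O(\delta N^2).\tag{S19}$$

**Step 3: entry into the tube.** Put $V=N^2/2+C_2\mathcal D$. For small $\delta$ and $\varepsilon$, Lemma 4, (S18) and (S19) give

$$N^2/4\le V\le CN^2,\qquad V'\le-N^2/4 .$$

Since $N(\tau_1)\le C$, there is a time $\tau_2=O(L)$ at which $|x-x^\circ|\le\varepsilon^2$. The constant in this bound on $\tau_2$ does not depend on $C_1$, so we may choose $C_1$ with $C_1L\ge\tau_2$.

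At time $\tau_2$, we have $|x-\bar x|/\varepsilon\le\varepsilon+C\delta\le c_1$. Lemma 7 now gives existence for all time and part (b). Part (a) follows from (S15) before $\tau_2$ and from (6) afterwards.

Under the hypotheses of (c), $|h|\le C\delta\varepsilon$ from the start, so (S16) holds on $[0,\tau_2]$. Moreover, $b(0)\le\sum_ie^{g_i/\varepsilon}\le\frac12$. Hence $b\le\frac12<\ln2$ on this interval, which gives $g<0$. After $\tau_2$, (6) applies. ∎

### Proof of Corollary 1

Lemma 7 is applied from the time $\tau_2\le KT$ on, and it requires only (S12). ∎

### Proof of Theorem 4

By Lemma 7, it suffices to show that $F+\alpha$ is Hurwitz for all $\alpha\in[\gamma_1,\gamma_2]$ when $\omega$ is large. A root with $\operatorname{Re}s\ge0$ has $|1+s/\omega|\ge1$, and hence $|1+s|\le|1-\alpha|$. If such roots existed for arbitrarily large $\omega$, a subsequence would converge to a solution of $s+\alpha=0$ with $\operatorname{Re}s\ge0$ and $\alpha\ge\gamma_1$. This is impossible. ∎

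## S5 Convergence from distant initial states

### Proof of Theorem 3

We work in the compact set

$$\mathcal X=\{(\theta,x):\ \theta\in\Theta,\ |h|+|g^+|\le C_3\},$$

where $C_3$ is chosen below. The generic constants, $\delta$ and $\varepsilon_0$ may depend on $\mathcal X$. Estimate (S13) holds as long as the trajectory stays in $\mathcal X$.

**Step 1: the interval $[0,2L]$.** Compare $\eta$ with $d_h=-H^\top(HH^\top)^{-1}h$ in its minimization property. Since $|\lambda|\le b/\varepsilon$ and $|W|\le2/\varepsilon^2$,

$$r^\top\eta\le C+C_4\big(b|h|/\varepsilon+|h|^2/\varepsilon^2\big).$$

By condition 2, the constant $C_4$ does not depend on $\mathcal X$.

Put $S=1+\varepsilon^2\rho$. For small $\varepsilon$, we have $S\ge\frac12+\frac12(\varepsilon b)^2\ge\varepsilon b\ge|g^+|$ on $\mathcal X$. The motion of $\theta$ contributes $O(\varepsilon)$ to $S'$, so

$$S'\le2C_4(|h|+|h|^2)S+C\varepsilon .$$

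By (S13) and Grönwall's inequality, $S\le S_{\max}$ on $[0,2L]$. Once $\varepsilon_0$ is small, $S_{\max}$ depends only on $C_4$ and the set of initial states. We choose $C_3=S_{\max}+\sup|h(0)|+2$. The trajectory then cannot leave $\mathcal X$ while $S\le S_{\max}$.

**Step 2: descent to the local basin.** For $\tau\ge2L$, we have $|h|\le C\delta\varepsilon$. By condition 4, the compact set $\mathcal S$ is the graph of a continuous function $\chi(\theta)$.

Consider a point of $\mathcal X$ with $h=0$ and $|x-\chi(\theta)|\ge a_0$. Condition 3 provides a direction in $\ker H$ that strictly decreases every $g_i\ge0$. If the point is feasible, it is not a KKT point. Gordan's alternative on $\ker H$ then allows us to choose this direction with $q^\top d<0$ as well.

By compactness, every point of $\mathcal X$ with $|h|\le c$ and $|x-\chi(\theta)|\ge a_0$ has a direction $d_0$ as in Lemma 8, and satisfies either $q^\top d_0\le-1$ or $\max_ig_i\ge c$. In the second case, $b\ge c/\varepsilon$. The motion of $\theta$ contributes $O(\delta(\varepsilon+b^2))$ to $\rho'$. In both cases, Lemma 8 therefore gives, for small $\delta$ and $\varepsilon$,

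$$\rho'\le-c(\varepsilon+b^2)$$

as long as $|x-\chi^*|\ge a_0$.

In particular, $S$ decreases, and the trajectory stays in $\mathcal X$. Since $\rho=\sigma+b^2/2$ and $\sigma$ is bounded on $\mathcal X$, we have $\rho\le C$ after a further time $O(L)$. After that, $\rho'\le-c\varepsilon$ and $\rho\ge-C$. Hence $|x-\chi^*|\le a_0$ at some time $\tau\le C/\varepsilon$. Theorem 1, restarted at that time, completes the proof. ∎

## S6 Lower bounds and examples

### Proof of Theorem 2

Put $s_i=g_i$, $v(t)=(1-t)^3$ and $Y(s)=s+\xi(s)$. The closed loop is

$$\dot s_1=-M(s_1)Y(s_1),\qquad \dot s_2=1-M(s_2)\big(Y(s_2)-v\big).$$

If the error is at least $1/8$, all claims hold for large $K$. Otherwise, let $E\in(0,1/8)$ be any upper bound for it. Then $|s_1|\le E$ and $|s_2-\min\{v,0\}|\le E$ on $[1/4,2]$.

**The barrier must be strong enough to hold the state.** Let $s^*=\max_{[1/4,1/2]}s_2$, so that $|s^*|\le E$. If $Y(s^*)\le1/8$, then $\dot s_2\ge1$ on $[1/4,1/2]$, because $v\ge1/8$ there. Then $s_2$ would rise by at least $1/4>2E$, which is impossible. Hence

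$$Y(s^*)>1/8.\tag{S20}$$

**The barrier must be soft enough to release it.** Let $t_2\in(1,2)$ satisfy $v(t_2)=-3E$, so that $s_2(t_2)\le-2E$. Let $\hat s=\max_{[0,t_2]}s_2$. After attaining $\hat s$, the function $s_2$ reaches each level $s\in(-2E,\hat s)$ for a first time before $t_2$. If $s$ is not a break point, then $\dot s_2\le0$ at that time. Since $v\ge-3E$ there, we obtain

$$M(s)\big(Y(s)+3E\big)\ge1,\qquad\text{and hence}\qquad Y'(s)\le K\big(Y(s)+3E\big).\tag{S21}$$

**The barrier must not displace the resting coordinate.** We claim that

$$Y(-2E)<3E.\tag{S22}$$

Otherwise $Y\ge3E$ at and above $-2E$, so $s_1$ strictly decreases in that range. Since $s_1(2)\ge-E$ and $s_1(0)=s_2(0)$, it follows that $s_1$ stays in $[-E,\hat s]$ and spends no time at break points. By (S21),

$$\dot s_1\le-\frac{Y}{Y+3E}\le-\frac12$$

almost everywhere. This contradicts $|s_1|\le E$ on $[1/4,2]$.

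**Conclusion.** For (a), integrate (S21) from $-2E$ to $s^*$. With (S20) and (S22), this gives

$$48E\,e^{3KE}>1 .$$

For $E=(\ln K)/(4K)$, the left side equals $12K^{-1/4}\ln K$, which is less than $1$ for large $K$. So this value cannot bound the error.

For (b), (S20) gives $s^*>0$ and $(1+p_2^2)E>1/8$. Letting $s\downarrow0$ in (S21) gives $1+p_2^2\le3KE$. Hence $24KE^2>1$.

For (c), (S22) gives $\mu<10E^2$, and (S20) gives $|s^*|<8\mu$. Since $3E<3Y(s^*)$, letting $s\uparrow s^*$ in (S21) gives $\mu/|s^*|^2\le4K\mu/|s^*|$. Hence $1\le4K|s^*|<320KE^2$. ∎

**Remark 1 (Need for the additional hypotheses).** Let $\sigma=\frac12x_1^2+\frac12(x_2-\alpha)^2$ and $h=x_2-x_1^2/2$, with no inequalities. On the invariant parabola $h=0$, DCC reads

$$\dot x_1=-K\,\frac{x_1(1-\alpha+x_1^2/2)}{1+x_1^2}.$$

For $\alpha=1$, the origin is an isolated minimizer of a strongly convex cost, but convergence to it is only algebraic. For $\alpha=2$, the origin is a constrained local maximizer and an equilibrium, so the trajectory starting there approaches no minimizer.

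**Remark 2 (A multiplier jump).** Minimize $\frac12(x-1)^2$ subject to $g_1=x-t\le0$ and $g_2=x+t\le0$. The minimizer is $-|t|$, and the multipliers jump from $(1,0)$ to $(0,1)$ at $t=0$. Assumptions 1 hold on bounded time intervals, so Theorem 1 applies.

For comparison, consider the primal–dual flow $\dot x=-K(x-1+\lambda_1+\lambda_2)$, $\dot\lambda_i=Kg_i$, projected so that $\lambda\ge0$. Start it at $t=0$ from the KKT point $(x,\lambda_1,\lambda_2)=(0,1,0)$. Suppose that its error is at most $K^{-1/2}/10$ for $0\le t\le3K^{-1/2}$. Integrating the multiplier equations gives $\lambda_1=0$ and $\lambda_2\le0.3$ for $2K^{-1/2}\le t\le3K^{-1/2}$. Since $x<0$ on that interval, $\dot x\ge0.7K$ there, whereas the error bound forces $x$ to decrease across it. The error of this flow therefore exceeds $K^{-1/2}/10$.
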